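# Relative Information Gain and Kernel Regression with Adaptive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs are fixed in advance, the excess risk of Gaussian process regression is controlled by the relative information gain (Flynn, 2025), which can be smaller than the information gain by a logarithmic factor. We determine how much of this improvement survives when the inputs are chosen in $M$ adaptive rounds. The answer is again a relative information gain, taken between two learning rates whose ratio is $e^M$. The upper bound holds for every kernel and follows from a chain rule. Our main result is a lower bound for all estimators, including those that know the rule by which the inputs were chosen. It applies to every real-analytic kernel of rank at least four on a cube. It matches the upper bound for infinitely many sample sizes, and for all large sample sizes under a mild growth condition. For the squared exponential kernel in $d$ dimensions, the minimax excess risk is of order $\min\{M,\log n\}(\log n/\log\log n)^d/n$. Fully adaptive designs therefore cost the whole information gain.

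## 1 Introduction

Our starting point is the regression model
$$
y_i=f^\star(x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}
$$
The function $f^\star$ belongs to the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$ on a set $\mathcal X$, and the $\varepsilon_i$ are independent and $\sigma$-sub-Gaussian. We write $\mathbf y_n$, $\boldsymbol\varepsilon_n$ and $\mathbf f^\star_n$ for the vectors of responses, noise variables and function values. The excess risk of a vector $\mathbf g\in\mathbb R^n$ is $R_n(\mathbf g):=\frac1n\|\mathbf g-\mathbf f_n^\star\|_2^2$.

Let $\mathbf K_n$ be the kernel matrix of the inputs. For learning rates $\eta>\beta\ge0$, the effective dimension, the information gain and the relative information gain are
$$
d_n(\eta):=\operatorname{tr}\big(\mathbf K_n(\mathbf K_n+\tfrac1\eta\mathbf I)^{-1}\big),\quad
\gamma_n(\eta):=\tfrac12\log\det(\mathbf I+\eta\mathbf K_n),\quad
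\gamma_n(\eta,\beta):=\gamma_n(\eta)-\gamma_n(\beta).
$$
With the prior $\mathcal{GP}(0,\alpha k)$ and the learning rate $\eta$, Gaussian process regression returns the distribution
$$
Q_{n,\eta,\alpha}=\mathcal N\big(\mathbf K_n(\mathbf K_n+\tfrac1{2\eta\alpha}\mathbf I)^{-1}\mathbf y_n,\ \alpha\mathbf K_n(\mathbf I+2\eta\alpha\mathbf K_n)^{-1}\big)
$$
over function values. Flynn (2025) introduced the relative information gain and proved that, for deterministic inputs, $\int R_n\,\mathrm dQ_{n,\eta,\alpha}$ is at most of order $[\gamma_n(2\eta\alpha,2\beta\alpha)+\|f^\star\|_{\mathcal H}^2/\alpha+\log\frac1\delta]/n$ with probability $1-\delta$. The ratio $\eta/\beta$ can be held constant, so the bound grows like the effective dimension. For very smooth kernels this saves a factor of $\log n$ over the information gain.

The information gain is mostly used in bandit problems, where the inputs depend on earlier responses. Flynn's proof does not cover this case, because its localised prior depends on the inputs. We ask whether some other proof, or some other estimator, could keep the saving.

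An *$M$-round design* divides the sample into $M$ consecutive, possibly empty, rounds. The length and the inputs of each round are measurable functions of the responses from earlier rounds. Thus $M=1$ gives fixed designs and $M=n$ gives fully adaptive ones. For $\mathcal N(0,\sigma^2)$ noise and a radius $B>0$, the minimax excess risk is
$$
\mathfrak M_{n,M}:=\sup_{M\text{-round designs}}\ \inf_{\widehat{\mathbf g}}\ \sup_{\|f^\star\|_{\mathcal H}\le B}\mathbb E\,R_n(\widehat{\mathbf g}).
$$
The estimator $\widehat{\mathbf g}$ is chosen after the design, so it may use full knowledge of the design rule. We write $\bar d_n$ and $\bar\gamma_n(\eta,\beta)$ for the suprema of $d_n(1)$ and $\gamma_n(\eta,\beta)$ over $x_1,\dots,x_n\in\mathcal X$.

### 1.1 Contributions

We prove a chain rule for the relative information gain and use it to extend Flynn's bound to $M$-round designs (Theorem 3). Up to constants, the only change is that $\eta/\beta$ becomes $e^M$.

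We then show that this change cannot be avoided. For every real-analytic kernel on $[-1,1]^d$ with rank at least four and $\bar d_{n^2}=O(\bar d_n)$,
$$
\mathfrak M_{n,M}\asymp\frac{\bar\gamma_n(1,e^{-M})}{n}\asymp\frac{\min\{M,\log n\}\,\bar d_n}{n}, \tag{2}
$$
uniformly in $M$ (Theorem 7). Without the growth condition, (2) still holds for infinitely many $n$. This gives a statistical meaning to the whole interpolation between the effective dimension and the information gain: $\log(\eta/\beta)$ counts rounds of adaptivity. The design that attains the lower bound moves each input of a fixed design by at most $n^{-1/4}$.

Lastly, we give two Mercer kernels with the same eigenvalues and uniformly bounded eigenfunctions whose adaptive rates are different. The spectral assumptions of Flynn (2025) therefore do not determine the cost of adaptivity.

### 1.2 Outline

Section 2 reviews earlier work, and Section 3 contains the chain rule. Section 4 gives the upper bound and a lower bound in terms of an interpolation property of $\mathcal H$. In Section 5 we establish this property for analytic kernels and derive rates. The longer proofs are in the appendices.

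## 2 Related Work

### 2.1 Upper Bounds for Fixed and Adaptive Designs

For adaptive designs, the standard tool is the self-normalised inequality of Abbasi-Yadkori et al. (2011), in its kernel form (Abbasi-Yadkori, 2012; Chowdhury and Gopalan, 2017). It bounds the noise term by the information gain, and it is the case $\beta=0$ of our Proposition 2. Batched bandit algorithms such as that of Li and Scarlett (2022) avoid this cost by fitting each batch separately.

Vakili et al. (2021a) bounded the information gain by splitting the kernel into a low-rank part and a small remainder. Janz et al. (2026) found the exact orders of the maximal effective dimension and information gain for several classes of stationary kernels. These are the sizes of the quantities in the upper bounds, and do not say which of them an estimator has to pay.

### 2.2 Lower Bounds for Adaptive Designs

It has been known since Lai and Wei (1982) that adaptivity can cost least squares a logarithmic factor. Khamaru et al. (2021) proved minimax lower bounds for adaptive linear regression, and Lin et al. (2023) studied designs in which only some coordinates are adaptive. Chen et al. (2026) showed that self-normalised martingales with unrestricted covariates can grow linearly in dimension two.

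The closest work concerns the open problem of Vakili et al. (2021b) on sequential confidence intervals. Lattimore (2023) showed that the log-determinant is necessary in general in continuous time. Hu and Simchi-Levi (2026) gave a discrete-time lower bound for a specially constructed kernel. We take from Lattimore's work the idea of steering the inputs so that two Bayesian models make the same predictions.

In these lower bounds, the covariates or the kernel are chosen to suit the argument. Here the kernel is given, and the design can only choose points at which to evaluate $f^\star$. To our knowledge, the minimax excess risk under adaptive designs was not known for the squared exponential kernel, even for $d=1$ and $M=n$. Regret lower bounds (e.g., Ma and Scarlett, 2026) address a different question, in which the learner chooses the design.

## 3 A Chain Rule for the Relative Information Gain

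Flynn (2025) observed that $d_n(\eta)=2\eta\gamma_n'(\eta)$ and that $d_n(\eta)\le\frac{2\eta}{\eta-\beta}\gamma_n(\eta,\beta)$. Also, $2\gamma_n(1)\le(1+\log(1+\|\mathbf K_n\|))d_n(1)$ (Calandriello et al., 2019, Proposition 5). Since $d_n$ is increasing in $\eta$, it follows that
$$
\gamma_n(1,e^{-M})=\int_{e^{-M}}^1\frac{d_n(t)}{2t}\,\mathrm dt\le\tfrac12\min\{M,\,1+\log(1+\|\mathbf K_n\|)\}\,d_n(1). \tag{3}
$$

Let $\Phi_m$ map $f\in\mathcal H$ to its values at the inputs of round $m$, and let $V_m:=\sum_{l\le m}\Phi_l^*\Phi_l$. The posterior covariance matrix of these values, given the earlier rounds, is $\mathbf C_m:=\Phi_m(I+\eta V_{m-1})^{-1}\Phi_m^*$. We define the relative information gain of round $m$ as
$$
\gamma^{(m)}(\eta,\beta):=\tfrac12\log\det(\mathbf I+\eta\mathbf C_m)-\tfrac12\log\det(\mathbf I+\beta\mathbf C_m).
$$
When these quantities are added, the ratios of the learning rates multiply.

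**Proposition 1.** *For any inputs divided into $M$ rounds, any $\eta>0$ and any $b\in[0,1)$,*
$$
\sum_{m=1}^M\gamma^{(m)}(\eta,b\eta)\le\gamma_n(\eta,b^M\eta).
$$

*Proof.* Rescale $k$ so that $\eta=1$, and take determinants on the span of $k(\cdot,x_1),\dots,k(\cdot,x_n)$. We have $\det(I+V_m)=\det(I+V_{m-1})\det(\mathbf I+\mathbf C_m)$, which settles the case $b=0$. For $b>0$,
$$
\begin{aligned}
\det(I+b^mV_m)&\le\det(I+b^{m-1}V_{m-1}+b^m\Phi_m^*\Phi_m)\\
&=\det(I+b^{m-1}V_{m-1})\det\big(\mathbf I+b\,\Phi_m(b^{1-m}I+V_{m-1})^{-1}\Phi_m^*\big)\\
&\le\det(I+b^{m-1}V_{m-1})\det(\mathbf I+b\mathbf C_m).
\end{aligned}
$$
Hence $\prod_m\det(\mathbf I+\mathbf C_m)=\det(\mathbf I+\mathbf K_n)$ and $\prod_m\det(\mathbf I+b\mathbf C_m)\ge\det(\mathbf I+b^M\mathbf K_n)$. ∎

In Appendix A.1 we show that each round adds at most its own relative information gain to the log-moment generating function of the self-normalised noise. Together with the chain rule, this gives the following inequality.

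**Proposition 2.** *For any kernel, any $M$-round design, any $\eta>\beta\ge0$ and any $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$
\boldsymbol\varepsilon_n^\top\mathbf K_n(\mathbf K_n+\tfrac1\eta\mathbf I)^{-1}\boldsymbol\varepsilon_n\le2\sigma^2\,\frac{\gamma_n(\eta,\beta)+\log\frac1\delta}{1-(\beta/\eta)^{1/M}}.
$$

The right-hand side is evaluated at the realised inputs. For $M=1$, its leading term is $\sigma^2$ times Flynn's scaled relative information gain $\frac{2\eta}{\eta-\beta}\gamma_n(\eta,\beta)$.

## 4 Excess Risk Bounds for Adaptive Designs

### 4.1 An Upper Bound

A bias-variance decomposition (Appendix A.2) turns Proposition 2 into a bound on the excess risk.

**Theorem 3.** *For any kernel, any $M$-round design, any $\eta>\beta\ge0$, any $\alpha>0$ and any $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$
n\int R_n\,\mathrm dQ_{n,\eta,\alpha}\le4\sigma^2\,\frac{\gamma_n(2\eta\alpha,2\beta\alpha)+\log\frac1\delta}{1-(\beta/\eta)^{1/M}}+\frac{\gamma_n(2\eta\alpha,2\beta\alpha)}{\eta-\beta}+\frac{\|f^\star\|_{\mathcal H}^2}{4\eta\alpha}.
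$$

Take $\eta=1/(2\sigma^2)$, $\alpha=\sigma^2$ and $\beta=e^{-M}\eta$. By Jensen's inequality the bound also holds for the mean of $Q_{n,\eta,\alpha}$. Integrating over $\delta$ gives
$$
n\,\mathfrak M_{n,M}\le10\sigma^2\,\bar\gamma_n(1,e^{-M})+7\sigma^2+B^2/2. \tag{4}
$$

### 4.2 An Illustrative Example

The lower bound is built from two Bayesian models that generate the same data but disagree about the noiseless values.

Fix $W_0>0$ and round lengths $N_1,\dots,N_T$ such that $W_m:=W_0+N_1+\dots+N_m$ satisfies $W_m\ge2W_{m-1}$. Let $u\sim\mathcal N(0,\sigma^2/W_0)$ and $\chi_m:=(-1)^m$. In round $m$ we observe $N_m$ responses $y_i=g_i+\varepsilon_i$ with $\mathcal N(0,\sigma^2)$ noise, where
$$
\text{model 0:}\quad g_i=u,\qquad\qquad\text{model 1:}\quad g_i=\chi_mu+c_m.
$$
The offset $c_m$ is a linear function of the earlier responses. Writing $\bar y_m$ for the average response in round $m$, we set $\mu_0=\mu_0'=0$ and
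$$
c_m:=\mu_{m-1}-\chi_m\mu'_{m-1},\qquad
\mu_m:=\frac1{W_m}\sum_{l=1}^mN_l\bar y_l,\qquad
\mu'_m:=\frac1{W_m}\sum_{l=1}^mN_l\chi_l(\bar y_l-c_l). \tag{5}
$$

**Lemma 4.** *There is a centred Gaussian triple $(\mathbf y,u^0,u^1)$ such that $(\mathbf y,u^\omega)$ has the law of $(\mathbf y,u)$ in model $\omega$, for both $\omega=0$ and $\omega=1$. The corresponding vectors of noiseless values satisfy $\mathbb E\|\mathbf g^0-\mathbf g^1\|_2^2\ge\sigma^2T$. Each $c_m$ is centred Gaussian with variance at most $4\sigma^2/W_0$.*

*Proof.* After $m$ rounds, the posterior of $u$ is $\mathcal N(\mu_m,\sigma^2/W_m)$ in model 0 and $\mathcal N(\mu'_m,\sigma^2/W_m)$ in model 1. Since $\chi_m\mu'_{m-1}+c_m=\mu_{m-1}$, the responses of round $m$ have the conditional law
$$
\mathcal N\big(\mu_{m-1}\mathbf 1,\ \sigma^2(\mathbf I+\mathbf 1\mathbf 1^\top/W_{m-1})\big)
$$
in both models. So $\mathbf y$ has the same centred Gaussian law in both.

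The increments $\Delta_m:=\mu_m-\mu_{m-1}=\frac{N_m}{W_m}(\bar y_m-\mu_{m-1})$ are independent, with variances $\sigma^2(1/W_{m-1}-1/W_m)$. From (5), $\mu'_m-\mu'_{m-1}=\chi_m\Delta_m$. Hence $c_m=\sum_{l<m}(1-\chi_m\chi_l)\Delta_l$, which gives the last claim.

Let $u^0:=\mu_T+\zeta$ and $u^1:=\mu_T'+\zeta'$, where $\zeta,\zeta'\sim\mathcal N(0,\sigma^2/W_T)$ are independent of each other and of $\mathbf y$. Each entry of $\mathbf g^0-\mathbf g^1$ in round $m$ equals
$$
u^0-\chi_mu^1-c_m=\zeta-\chi_m\zeta'+\sum_{l=m}^T(1-\chi_m\chi_l)\Delta_l.
$$
Keeping only $\zeta$, $\zeta'$ and the term $l=m+1$, we get
$$
\mathbb E\|\mathbf g^0-\mathbf g^1\|_2^2\ge2\sigma^2\frac{W_T-W_0}{W_T}+4\sigma^2\sum_{m=1}^{T-1}N_m\Big(\frac1{W_m}-\frac1{W_{m+1}}\Big)\ge\sigma^2T,
$$
because $N_m\ge W_m/2$ and $W_{m+1}\ge2W_m$. ∎

### 4.3 A Lower Bound

From now on $\mathcal X=[-1,1]^d$, unless we say otherwise, and the noise is $\mathcal N(0,\sigma^2)$. To realise the example in the model (1), we alternate between two points. In model 0, the function is flat at both points and has the value $u$. In model 1, it has the values $u$ and $-u$ and a known slope. A small displacement of the input then produces the offset $c_m$ in model 1, and has almost no effect in model 0. To run many copies at once, we need to prescribe values and slopes at many points.

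**Assumption 1.** Every $f\in\mathcal H$ is twice continuously differentiable on $(-1,1)^d$, and $|\partial_v^2f|\le\kappa\|f\|_{\mathcal H}$ there for all unit vectors $v$.

A *node* is a pair $(z,v)$ with $z\in[-\frac12,\frac12]^d$ and $\|v\|_2=1$. We say that the nodes $(z_j,v_j)_{j\le J}$ have *cost at most $\Lambda$* if there is a linear map $(\mathbf a,\mathbf b)\mapsto f$ from $\mathbb R^J\times\mathbb R^J$ to $\mathcal H$ such that
$$
f(z_j)=a_j,\qquad\partial_{v_j}f(z_j)=b_j\quad(j\le J),\qquad\|f\|_{\mathcal H}\le\Lambda(\|\mathbf a\|_1+\|\mathbf b\|_1).
$$

**Theorem 5.** *Under Assumption 1, the following holds for all $n\ge n_0(\kappa,B,\sigma)$ and all $M\ge1$. Suppose that there are $J$ nodes of cost at most $n^{1/20}$, where $2\le J\le n^{1/20}$. Let $q:=\lfloor J/2\rfloor$ and $T:=\min\{M,\lfloor\frac1{20}\log_2n\rfloor\}$. Then there is an $M$-round design such that, for every estimator $\widehat{\mathbf g}$, some $f^\star$ with $\|f^\star\|_{\mathcal H}\le B$ satisfies*
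$$
\mathbb P\Big(R_n(\widehat{\mathbf g})\ge\frac{\sigma^2qT}{144\,n}\Big)\ge\frac14.
$$
*In this design, each $x_i$ lies within $n^{-1/4}$ of a deterministic point, and $d_n(1)\le2J+\kappa^2/4$ always holds.*

The proof is in Appendix B. Had the same inputs been fixed in advance, the excess risk would be $O(J/n)$, so adaptivity costs a factor of order $T$.

The theorem also gives a lower bound for the quadratic form in Proposition 2. Take $B=\sigma/12$ and $\widehat{\mathbf g}=\mathbf L\mathbf y_n$, where $\mathbf L=\mathbf K_n(\mathbf K_n+\mathbf I)^{-1}$. The bias has norm at most $B/2$ (Appendix A.2). With probability at least $1/4$, we therefore have
$$
\boldsymbol\varepsilon_n^\top\mathbf L\boldsymbol\varepsilon_n\ge\|\mathbf L\boldsymbol\varepsilon_n\|_2^2\ge\sigma^2qT/576. \tag{6}
$$

## 5 Rates of Convergence for Analytic and Mercer Kernels

### 5.1 Nodes for Analytic Kernels

For $\tau>0$, let $D(\tau)$ be the smallest codimension of a closed subspace of $\mathcal H$ on which $\|f\|_\infty\le\tau\|f\|_{\mathcal H}$. The usual low-rank decomposition (Lemma 11) shows that
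$$
\bar d_n\le D(n^{-1/2})+1. \tag{7}
$$
We will show that, for an analytic kernel, a constant fraction of these $D(\tau)$ degrees of freedom can be turned into nodes.

**Assumption 2.** We have $\dim\mathcal H\ge4$. There are $r,A>0$ such that every $f\in\mathcal H$ extends holomorphically to $U^d$, where $U:=\{t\in\mathbb C:\operatorname{dist}(t,[-1,1])<r\}$, and $|f|\le A\|f\|_{\mathcal H}$ on $U^d$.

The extension property holds whenever $k$ is real-analytic on a neighbourhood of $\mathcal X\times\mathcal X$. Indeed, $|\partial^\nu f(x)|^2\le\|f\|_{\mathcal H}^2\,\partial_x^\nu\partial_{x'}^\nu k(x,x')|_{x'=x}$ (Steinwart and Christmann, 2008, Corollary 4.36). This gives $|\partial^\nu f|\le C^{|\nu|+1}\nu!\,\|f\|_{\mathcal H}$, and the Taylor series of $f$ provides the extension. By Cauchy's estimates, Assumption 2 implies Assumption 1.

**Proposition 6.** *Under Assumption 2, there is an integer $p\ge1$ such that, for all sufficiently small $\tau>0$, there are at least $\max\{2,D(\tau)/4\}$ nodes of cost at most $\tau^{-p}$.*

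We choose the nodes one at a time. Until about $D(\tau)/2$ have been chosen, there are two functions that vanish to first order at the earlier nodes and are far from proportional. Analyticity forces their Wronskian to be at least a fixed power of $\tau$ somewhere, and we put the next node there. A determinant argument then shows that more than half of the nodes are jointly well conditioned. The details are in Appendix C.

### 5.2 Rates of Convergence

We can now state the main result. It requires neither stationarity nor bounded eigenfunctions. The proofs for this subsection are in Appendix D.

**Theorem 7.** *Under Assumption 2, there are $a,c,C,C'>0$ and $n_0$, depending only on $k$, $B$ and $\sigma$, such that for all $n\ge n_0$ and $M\ge1$,*
$$
c\min\{M,\log n\}\,\bar d_{\lfloor n^a\rfloor}\le n\,\mathfrak M_{n,M}\le C\,\bar\gamma_n(1,e^{-M})\le C'\min\{M,\log n\}\,\bar d_n.
$$
*There is an infinite set of sample sizes on which (2) holds uniformly in $M$. If $\bar d_{n^2}=O(\bar d_n)$, then (2) holds for all $n\ge n_0$.*

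For the squared exponential kernel, $\bar d_n\asymp(\log n/\log\log n)^d$ (Janz et al., 2026, Table 1 and Remarks 1 and 2). The growth condition is satisfied, and we obtain the following rate.

**Corollary 8.** *For the squared exponential kernel on $[-1,1]^d$ with any fixed length scale, uniformly in $M\ge1$,*
$$
\mathfrak M_{n,M}\asymp\frac{\min\{M,\log n\}}{n}\Big(\frac{\log n}{\log\log n}\Big)^d.
$$

By (6), the information gain in the usual self-normalised inequality is also necessary for this kernel, up to a constant factor.

We turn to the Mercer kernels $k(x,x')=\sum_i\xi_i\phi_i(x)\phi_i(x')$ with uniformly bounded eigenfunctions considered by Flynn (2025). If $\xi_i=O(i^{-\beta_p})$ with $\beta_p>1$, adaptivity does not affect the rate. In this case Lemma 11 gives $d_n(\eta)=O((n\eta)^{1/\beta_p})$, and integration gives the same bound for $\gamma_n(\eta)$, as in Janz et al. (2026). Theorem 3 with $\beta=0$ and $\alpha=n^{-1/(1+\beta_p)}$ then yields the fixed-design rate $n^{-\beta_p/(1+\beta_p)}$ for every $M$.

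For exponential decay, the fixed-design rate is $\log^{1/\beta_e}(n)/n$. Here the cost of adaptivity depends on the eigenfunctions.

**Proposition 9.** *Let $\xi_i=\exp(-i^{\beta_e})$ with $\beta_e\in(0,1]$. On $[-1,1]$, let $\phi_1=1$, $\phi_{2j}(x)=\sqrt2\cos(\pi jx)$ and $\phi_{2j+1}(x)=\sqrt2\sin(\pi jx)$. Then, uniformly in $M\ge1$,*
$$
\mathfrak M_{n,M}\asymp\frac{\bar\gamma_n(1,e^{-M})}n\asymp\frac{\min\{M,\log n\}\log^{1/\beta_e}(n)}{n}.
$$

**Proposition 10.** *Keep the same eigenvalues. Let $\mathcal X=\{-1,1\}^{\mathbb N}$, and let $(\phi_i)$ be the finite products of coordinates, ordered so that the first $2^j$ involve only the first $j$ coordinates. Then, uniformly in $M\ge1$,*
$$
\mathfrak M_{n,M}=O\Big(\frac{\log^{1/\beta_e}(n)\log\log n}{n}\Big).
$$

## 6 Discussion

For analytic kernels with regularly growing effective dimension, the logarithm that Flynn (2025) removed can be removed for a bounded number of rounds, and only then. The minimax excess risk grows linearly in the number of rounds until it reaches the information gain, after about $\log n$ rounds. Gaussian process regression is rate-optimal throughout, although it uses neither $M$ nor the design rule.

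We have not identified the sharp constants. We also do not know whether (2) holds at every large $n$ for analytic kernels with irregular spectra. Proposition 10 shows that a characterisation for all kernels must involve more than the eigenvalues.

## Appendix A: Upper Bounds

### A.1 Proof of Proposition 2

Rescale the kernel and the noise so that $\eta=\sigma=1$. Set $b:=(\beta/\eta)^{1/M}$ and $a:=1-b$. Let $\mathbf e_m$ be the noise vector of round $m$, let $S_m:=\sum_{l\le m}\Phi_l^*\mathbf e_l$, and define
$$
Z_m:=\langle S_m,(I+V_m)^{-1}S_m\rangle=\max_{f\in\mathcal H}\{2\langle S_m,f\rangle-\langle f,(I+V_m)f\rangle\}.
$$
Then $Z_0=0$, and $Z_M$ is the quadratic form to be bounded.

Put $f_0:=(I+V_{m-1})^{-1}S_{m-1}$, $\mathbf h:=\Phi_mf_0$ and $\mathbf G:=\mathbf C_m(\mathbf I+\mathbf C_m)^{-1}$. These are determined by the earlier rounds. Completing the square gives
$$
\begin{aligned}
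Z_m-Z_{m-1}&=\|\mathbf e_m\|_2^2-\min_f\big\{\langle f-f_0,(I+V_{m-1})(f-f_0)\rangle+\|\mathbf e_m-\Phi_mf\|_2^2\big\}\\
&=\|\mathbf e_m\|_2^2-(\mathbf e_m-\mathbf h)^\top(\mathbf I+\mathbf C_m)^{-1}(\mathbf e_m-\mathbf h)\\
&=\mathbf e_m^\top\mathbf G\mathbf e_m+2\mathbf h^\top(\mathbf I-\mathbf G)\mathbf e_m-\mathbf h^\top(\mathbf I-\mathbf G)\mathbf h.
\end{aligned}
$$
As in Hsu et al. (2012), write $\exp(\frac a2\mathbf e^\top\mathbf G\mathbf e)=\mathbb E_{\boldsymbol\zeta}\exp(\sqrt a\,\boldsymbol\zeta^\top\mathbf G^{1/2}\mathbf e)$ with $\boldsymbol\zeta$ standard Gaussian. This expresses $\exp(\frac a2(Z_m-Z_{m-1}))$ as a mixture of exponentials of affine functions of $\mathbf e_m$. Given the earlier rounds, the entries of $\mathbf e_m$ are independent and 1-sub-Gaussian. The conditional expectation is therefore at most its value for standard Gaussian $\mathbf e_m$.

In the Gaussian case the expectation factorises in an eigenbasis of $\mathbf G$. An eigenvalue $g\in[0,1)$, with corresponding coordinate $h$ of $\mathbf h$, contributes
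$$
(1-ag)^{-1/2}\exp\Big(\frac{a^2(1-g)^2h^2}{2(1-ag)}-\frac{a(1-g)h^2}2\Big)\le(1-ag)^{-1/2},
$$
since $a(1-g)\le1-ag$. If $\lambda$ is the corresponding eigenvalue of $\mathbf C_m$, then $1-ag=(1+b\lambda)/(1+\lambda)$. So the product of the contributions is at most $\exp(\gamma^{(m)}(1,b))$.

It follows that $\exp(\frac a2Z_m-\sum_{l\le m}\gamma^{(l)}(1,b))$ is a supermartingale that starts at 1. By Markov's inequality and Proposition 1, $\frac a2Z_M\le\gamma_n(1,b^M)+\log\frac1\delta$ with probability at least $1-\delta$. ∎

### A.2 Proof of Theorem 3

Let $\eta':=2\eta\alpha$ and $\mathbf L:=\mathbf K_n(\mathbf K_n+\frac1{\eta'}\mathbf I)^{-1}$. Then
$$
n\int R_n\,\mathrm dQ_{n,\eta,\alpha}=\|\mathbf L\boldsymbol\varepsilon_n-(\mathbf I-\mathbf L)\mathbf f^\star_n\|_2^2+\frac{d_n(\eta')}{2\eta}
\le2\boldsymbol\varepsilon_n^\top\mathbf L\boldsymbol\varepsilon_n+2\|(\mathbf I-\mathbf L)\mathbf f_n^\star\|_2^2+\frac{d_n(\eta')}{2\eta}.
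$$
Proposition 2, with learning rates $2\eta\alpha$ and $2\beta\alpha$, bounds the first term. For the second,
$$
\|(\mathbf I-\mathbf L)\mathbf f_n^\star\|_2^2\le\|f^\star\|_{\mathcal H}^2\sup_{\lambda\ge0}\frac{\lambda}{(1+\eta'\lambda)^2}=\frac{\|f^\star\|_{\mathcal H}^2}{4\eta'}.
$$
For the third, use $d_n(\eta')\le\frac{2\eta}{\eta-\beta}\gamma_n(2\eta\alpha,2\beta\alpha)$. ∎

### A.3 An Auxiliary Lemma

The following bound is standard (cf. Janz et al., 2026, Theorem 1).

**Lemma 11.** *Let $E\subseteq\mathcal H$ be a closed subspace of codimension at most $D$. If $|f(x_i)|\le\tau\|f\|_{\mathcal H}$ for all $f\in E$ and $i\le n$, then $d_n(\eta)\le D+n\eta\tau^2$.*

*Proof.* Projecting each $k(\cdot,x_i)$ onto $E^\perp$ and $E$ splits $\mathbf K_n$ into two positive semi-definite matrices. The first has rank at most $D$ and the second has trace at most $n\tau^2$. By Weyl's inequality, the eigenvalues of $\mathbf K_n$ after the largest $D$ sum to at most $n\tau^2$. Each eigenvalue $\lambda$ contributes at most $\min\{1,\eta\lambda\}$ to $d_n(\eta)$. ∎

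## Appendix B: Proof of Theorem 5

We take $n\ge2^{20}$, so that $T\ge1$. Implied constants depend only on $\kappa$, $B$ and $\sigma$. Set
$$
s:=\tfrac B2n^{-1/10},\qquad\rho:=n^{-1/4},\qquad W_0:=\lfloor n/(q2^T)\rfloor\ge n^{9/10}.
$$
The last inequality holds because $q2^T\le n^{1/10}/2$.

**The design.** Arrange $2q$ of the nodes into pairs $(z_{j,\pm1},v_{j,\pm1})$, $j\le q$. In round $m\le T$, give $2^{m-1}W_0$ observations to each pair. This uses at most $n$ observations, and we add the remaining ones to round $T$ of the first pair. Each pair then has round lengths of the kind required in Section 4.2.

Compute $c_{j,m}$ from the earlier responses of pair $j$ using (5). Let $t_{j,m}$ be the point of $[-\rho,\rho]$ nearest to $c_{j,m}/s$. All observations of pair $j$ in round $m$ are made at
$$
z_{j,\chi_m}+t_{j,m}v_{j,\chi_m}.
$$
If the value and the slope of $f$ vanish at every node, then $|f(x_i)|\le\frac12\kappa\rho^2\|f\|_{\mathcal H}$. So Lemma 11 gives $d_n(1)\le2J+\kappa^2/4$. The inputs are functions of the response vector $\mathbf y$, and hence so is any estimator $\widehat{\mathbf g}$.

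**The functions.** For $\mathbf u\in\mathbb R^q$, the interpolation map provides two functions.

- The function $f_{0,\mathbf u}$ has value $u_j$ and slope $0$ at both nodes of pair $j$.
- The function $f_{1,\mathbf u}$ has value $\pm u_j$ and slope $s$ at the node $(z_{j,\pm1},v_{j,\pm1})$.

At an unused node we prescribe zeros. On the set $G:=\{\|\mathbf u\|_\infty\le s\}$, both functions have norm at most $n^{1/20}\cdot4qs\le B$. We draw $\mathbf u\sim\mathcal N(0,\sigma^2\mathbf I/W_0)$. By Chebyshev's inequality,
$$
\mathbb P(G^c)\le\frac{q\sigma^2}{W_0s^2}=O(n^{-13/20}).
$$

**An ideal experiment.** For $\omega\in\{0,1\}$, let $\widetilde{\mathbb P}_\omega$ be the law of $(\mathbf u,\mathbf y)$ when the pairs follow independent copies of model $\omega$ from Section 4.2. Let $\mathbf g^\omega$ be the vector of noiseless values in this experiment.

Couple the two laws by applying Lemma 4 independently to each pair. Let $Z:=\|\mathbf g^0-\mathbf g^1\|_2^2$ and $\ell:=\sigma\sqrt{qT}$. Since $\mathbf g^0-\mathbf g^1$ is centred Gaussian and $\mathbb EZ\ge\ell^2$, we have $\mathbb Ee^{-tZ}\le(1+2t\ell^2)^{-1/2}$ for $t>0$. The choice $t=25/(2\ell^2)$ gives
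$$
\mathbb P(Z\le\ell^2/25)\le\sqrt{e/26}<1/3.
$$
When $Z>\ell^2/25$, the estimate is at distance at least $\ell/10$ from $\mathbf g^0$ or from $\mathbf g^1$. We can therefore fix $\omega$ such that
$$
\widetilde{\mathbb P}_\omega\big(\|\widehat{\mathbf g}-\mathbf g^\omega\|_2\ge\ell/10\big)\ge1/3. \tag{8}
$$

**The approximation error.** Let $\mathbf f:=(f_{\omega,\mathbf u}(x_i))_{i\le n}$, which is a function of $(\mathbf u,\mathbf y)$. Suppose that $\mathbf u\in G$ and that observation $i$ belongs to pair $j$ and round $m$. Write $t^*:=c_{j,m}/s$. Then $g_i^\omega$ is the first-order Taylor approximation of $f_{\omega,\mathbf u}$ at the node, evaluated at displacement $t^*$. Since $|t_{j,m}|\le|t^*|$ and $|t_{j,m}-t^*|\le(t^*)^2/\rho$,
$$
|f_{\omega,\mathbf u}(x_i)-g^\omega_i|\le\Big(\frac{\kappa B}2+\frac s\rho\Big)\frac{c_{j,m}^2}{s^2}.
$$
Lemma 4 gives $\widetilde{\mathbb E}_\omega c_{j,m}^4\le48\sigma^4/W_0^2$. Consequently,
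$$
\mathcal E:=\widetilde{\mathbb E}_\omega\big[\mathbf 1_G\|\mathbf f-\mathbf g^\omega\|_2^2\big]\le n\Big(\frac{\kappa B}2+\frac s\rho\Big)^2\frac{48\sigma^4}{s^4W_0^2}=O\big(n^{1+\frac3{10}+\frac4{10}-\frac{18}{10}}\big)=O(n^{-1/10}).
$$
Let $F$ be the event $\{\|\widehat{\mathbf g}-\mathbf f\|_2\ge\ell/12\}$. As $\ell/10-\ell/12\ge\sigma/60$, (8) and Markov's inequality give
$$
\widetilde{\mathbb P}_\omega(G\cap F)\ge\tfrac13-\mathbb P(G^c)-3600\,\mathcal E/\sigma^2.
$$

**The actual experiment.** Let $\widetilde P_{\mathbf u}$ be the law of $\mathbf y$ given $\mathbf u$ in the ideal experiment. Let $P_{\mathbf u}$ be its law in (1), under our design and with $f^\star=f_{\omega,\mathbf u}$. Given the past, each response is Gaussian with variance $\sigma^2$ under both laws. Its mean is $g_i^\omega$ under the first and $f_{\omega,\mathbf u}(x_i)$ under the second. The chain rule for the KL divergence gives
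$$
\mathrm{KL}(\widetilde P_{\mathbf u}\|P_{\mathbf u})=\frac1{2\sigma^2}\widetilde{\mathbb E}_\omega\big[\|\mathbf f-\mathbf g^\omega\|_2^2\,\big|\,\mathbf u\big].
$$
By the inequalities of Pinsker and Jensen, $\mathbb E_{\mathbf u}[\mathbf 1_G\,\mathrm{TV}(\widetilde P_{\mathbf u},P_{\mathbf u})]\le\sqrt{\mathcal E}/(2\sigma)$. Therefore
$$
\mathbb E_{\mathbf u}[\mathbf 1_GP_{\mathbf u}(F)]\ge\tfrac13-O(n^{-1/20}),
$$
which exceeds $1/4$ for $n\ge n_0$. Some $\mathbf u\in G$ thus has $P_{\mathbf u}(F)\ge1/4$. For $f^\star=f_{\omega,\mathbf u}$, the event $F$ is exactly $\{R_n(\widehat{\mathbf g})\ge\sigma^2qT/(144n)\}$. ∎

## Appendix C: Nodes for Analytic Kernels

### C.1 Auxiliary Lemmas

The first lemma is the two-constants theorem (Ransford, 1995, Section 4.3), applied in $\Omega\setminus I$.

**Lemma 12.** *Let $\Omega\subset\mathbb C$ be bounded, open and convex. Let $I\subset\Omega$ be a closed segment of positive length, and let $K\subset\Omega$ be compact. There is $\theta\in(0,1]$ such that $\sup_K|f|\le(\sup_I|f|)^\theta$ for every holomorphic $f$ on $\Omega$ with $|f|\le1$.*

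The second is a form of Cartan's minimum modulus estimate. We include a short proof.

**Lemma 13.** *Let $f$ be holomorphic near $\{|t|\le4\}$, with $|f|\le1$ and $|f(0)|\ge\tau>0$. Then $|f|\ge\tau^9$ on some circle $|t|=\varrho$ with $\varrho\in[\frac12,1]$.*

*Proof.* Let $a_1,\dots,a_N$ be the zeros of $f$ in $|t|<2$, with multiplicity. Jensen's formula gives $2^N\le1/\tau$. Write
$$
f(t)=f_1(t)\prod_{j=1}^N\frac{2(t-a_j)}{4-\bar a_jt}.
$$
In $|t|<2$, the function $f_1$ has no zeros and $|f_1|\le1$. Also $|f_1(0)|\ge\tau$. Harnack's inequality for $-\log|f_1|$ gives $|f_1|\ge\tau^3$ on $|t|\le1$.

On $|t|=\varrho\le1$, the $j$th factor of the product has modulus at least $|\varrho-|a_j||/3$. For any real $x$, the average of $\log|\varrho-x|$ over $\varrho\in[\frac12,1]$ is at least $-\log(4e)$. So for some $\varrho$, the product has modulus at least $(12e)^{-N}\ge2^{-6N}\ge\tau^6$. ∎

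**Lemma 14.** *For each $r>0$ there is $p_0\ge1$ with the following property. Let $\tau\in(0,\frac12]$, and let $f,g$ be holomorphic and bounded by 1 on $\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<r\}$. If $|f(0)|\ge\tau$, $g(0)=0$ and $|g(1)|\ge\tau$, then*
$$
w:=\max_{[0,1]}|fg'-gf'|\ge\tau^{p_0}.
$$

*Proof.* The constants $C$, $\theta$ and $\theta'$ below depend only on $r$. By Cauchy's estimate, $|fg'-gf'|\le4/r$ within distance $r/2$ of $[0,1]$. Lemma 12 then gives $|fg'-gf'|\le Cw^\theta$ on $|t|\le r/5$.

Lemma 13, applied to $t\mapsto f(rt/5)$, provides $\varrho\in[r/10,r/5]$ such that $|f|\ge\tau^9$ on $|t|=\varrho$. On this circle,
$$
|(g/f)'|=|fg'-gf'|/|f|^2\le Cw^\theta\tau^{-18}.
$$
Let $a:=g(\varrho)/f(\varrho)$. Integrating along the circle and multiplying by $|f|\le1$ shows that $|g-af|\le Cw^\theta\tau^{-18}$ on the circle. By the maximum principle, the same holds inside it.

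At $t=0$ this reads $|a||f(0)|\le Cw^\theta\tau^{-18}$, so $|a|\le Cw^\theta\tau^{-19}$. Hence $|g|\le Cw^\theta\tau^{-19}$ on $[0,r/10]$. A second use of Lemma 12 gives
$$
\tau\le|g(1)|\le(Cw^\theta\tau^{-19})^{\theta'}.
$$
We solve for $w$ and use $\tau\le\frac12$ to absorb $C$ into the exponent. ∎

### C.2 Proof of Proposition 6

Multiplying $k$ by a constant changes $\tau$ and the cost by constant factors, which can be absorbed by increasing $p$. We may therefore assume that every $f$ in the unit ball of $\mathcal H$ satisfies $|f|\le1$ on $U^d$ and $|\partial_vf|\le1$ on $\mathcal X$ for all unit $v$. Each node $(z,v)$ defines the functionals $f\mapsto f(z)$ and $f\mapsto\partial_vf(z)$, and their representers in $\mathcal H$ have norm at most 1.

The number $D(\tau)$ is finite, as one sees by considering the functions that vanish on a $\tau$-net. For small $\tau$ it is at least 4. Indeed, every subspace of codimension at most 3 meets a fixed four-dimensional subspace non-trivially, and on the latter $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathcal H}$ are equivalent.

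Apply Lemma 12 in each coordinate, with $\Omega=U$, $I=[-\frac12,\frac12]$ and $K=[-1,1]$. For $\|f\|_{\mathcal H}\le1$, this gives
$$
\|f\|_\infty>\tau\quad\Longrightarrow\quad\max_{[-1/2,1/2]^d}|f|\ge\tau_1:=\tau^{1/\theta^d}. \tag{9}
$$
We take $\tau\le\frac12$ and set $\nu:=\tau_1^{p_0}/\sqrt d<1$.

**Selection.** We choose $J_0:=\lfloor D(\tau)/2\rfloor\ge2$ nodes. Suppose that $j<J_0$ have been chosen, and let $E$ be the orthogonal complement of their $2j$ representers. Note that $2j+1<D(\tau)$.

By the definition of $D(\tau)$ and (9), there are a unit vector $f\in E$ and a point $x\in[-\frac12,\frac12]^d$ with $|f(x)|\ge\tau_1$. The same argument applies to $\{g\in E:g(x)=0\}$. It gives a unit vector $g\in E$ and a point $x'\in[-\frac12,\frac12]^d$ with $g(x)=0$ and $|g(x')|\ge\tau_1$.

The map $t\mapsto x+t(x'-x)$ sends the complex $r$-neighbourhood of $[0,1]$ into $U^d$. So Lemma 14 applies to the restrictions of $f$ and $g$ to this line. With $v:=(x'-x)/\|x'-x\|_2$, it yields a point $z$ between $x$ and $x'$ such that
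$$
|f(z)\partial_vg(z)-g(z)\partial_vf(z)|\ge\nu.
$$
We add the node $(z,v)$.

Let $h_1,h_2$ be the projections of its two representers onto $E$. The left-hand side above is the absolute determinant of the matrix of inner products between $(h_1,h_2)$ and $(f,g)$. Its square is at most the product of the Gram determinants of these two pairs, and that of $(f,g)$ is at most 1. So the Gram determinant of $(h_1,h_2)$ is at least $\nu^2$. This is the factor by which the new node multiplies the Gram determinant of all the representers. After $J_0$ steps, the latter is at least $\nu^{2J_0}$.

**Pruning.** As long as some representer is at distance less than $\nu^2$ from the span of the other remaining representers, delete its node. Removing that representer multiplies the Gram determinant by more than $\nu^{-4}$. Removing its partner does not decrease the determinant, since the partner has norm at most 1.

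By Hadamard's inequality, the determinant never exceeds 1. After $t\ge1$ deletions we thus have $\nu^{2J_0-4t}<1$, and so $t<J_0/2$. The number of surviving nodes is therefore an integer greater than $J_0/2$, which makes it at least $\max\{2,D(\tau)/4\}$.

Each surviving representer is at distance at least $\nu^2$ from the span of the others. Hence the elements of the dual basis have norm at most $\nu^{-2}$. Linear combinations of them interpolate any values and slopes at cost at most $\nu^{-2}=d\,\tau^{-2p_0/\theta^d}$. This is at most $\tau^{-p}$ for a suitable integer $p$. ∎

## Appendix D: Rates of Convergence

### D.1 Proof of Theorem 7

Repeating one input with $k(x,x)>0$ shows that $\bar\gamma_n(1,e^{-M})$ is bounded below by a positive constant. The second inequality therefore follows from (4). The third follows from (3), since $\|\mathbf K_n\|\le n\sup_xk(x,x)$.

For the first, take $p$ from Proposition 6. Set $a:=1/(20p)$, $N:=\lfloor n^a\rfloor$ and $\tau:=N^{-1/2}$. For large $n$, there are $J'\ge\max\{2,D(\tau)/4\}$ nodes of cost at most $N^{p/2}\le n^{1/20}$. By (7), $\bar d_N\le4J'+1\le5J'$.

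Keep $J:=\min\{J',N\}$ of these nodes. Then $2\le J\le n^{1/20}$, and $J\ge\bar d_N/5$ because $\bar d_N\le N$. Theorem 5 gives
$$
n\,\mathfrak M_{n,M}\ge\frac{\sigma^2}{576}\lfloor J/2\rfloor\min\{M,\lfloor\tfrac1{20}\log_2n\rfloor\}\ge c\min\{M,\log n\}\,\bar d_N.
$$

By eigenvalue interlacing, $\bar d_n$ is non-decreasing. If $\bar d_{n^2}=O(\bar d_n)$, then a bounded number of squarings gives $\bar d_n=O(\bar d_N)$, and (2) follows.

In general, Cauchy's estimates give $\|\partial^\nu f\|_\infty\le C^{|\nu|+1}\nu!\,\|f\|_{\mathcal H}$ for all multi-indices $\nu$. This implies $\bar d_n=O(\log^dn)$ (Janz et al., 2026, Proposition 10 and Corollary 3). For $n_j:=2^{(20p)^j}$ we thus have $\bar d_{n_j}=O((20p)^{jd})$. It follows that $\bar d_{n_{j+1}}\le2(20p)^d\,\bar d_{n_j}$ for infinitely many $j$. Since $n_{j+1}^a=n_j$, (2) holds along the corresponding sample sizes $n_{j+1}$. ∎

### D.2 Proof of Proposition 9

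For $D\ge(2\log n)^{1/\beta_e}$,
$$
\sum_{i>D}\xi_i\le\frac1n\sum_{i\ge1}\exp(-i^{\beta_e}/2)=O(1/n). \tag{10}
$$
Lemma 11, applied to the closed span of $(\phi_i)_{i>D}$, gives $\bar d_n=O(\log^{1/\beta_e}n)$. As in Appendix D.1, the upper bounds follow from (3) and (4).

Assumption 1 holds because $\sum_ii^4\xi_i<\infty$. For the nodes, take $z_j:=-\frac12+j/J$ and $v_j:=1$ for $j\le J$. The Fejér kernel
$$
F(x):=\Big(\frac{\sin(\pi Jx)}{2J\sin(\pi x/2)}\Big)^2
$$
is a trigonometric polynomial of degree $2J-1$. It satisfies $F(0)=1$ and $F'(0)=0$, and it has a double zero at $z_i-z_j$ whenever $i\ne j$. Hence the functions $F(x-z_j)$ and $F(x-z_j)\sin(\pi(x-z_j))/\pi$ are dual to the values and slopes at the nodes.

These functions are bounded by 1 and lie in the span of $\phi_1,\dots,\phi_{4J+1}$. The $\phi_i$ are orthonormal for the uniform distribution on $[-1,1]$, so their norms in $\mathcal H$ are at most $\xi_{4J+1}^{-1/2}$. This is at most $n^{1/20}$ when $4J+1\le(\frac1{10}\log n)^{1/\beta_e}$. Theorem 5, with the largest such $J$, gives the matching lower bound. ∎

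### D.3 Proof of Proposition 10

Let $D=2^j$ be the smallest power of two that is at least $(2\log n)^{1/\beta_e}$. The first $j$ coordinates divide $\mathcal X$ into $D$ cells. By (10) and the Cauchy–Schwarz inequality, $f^\star$ is uniformly within $O(n^{-1/2})$ of a function that is constant on each cell.

Estimate $f^\star(x_i)$ by the average response in the cell of $x_i$. This estimator is an orthogonal projection of $\mathbf y_n$, so
$$
nR_n(\widehat{\mathbf g})\le O(1)+\sum_{\text{visited cells }c}\frac{S_c(N_c)^2}{N_c}.
$$
Here $N_c$ is the number of inputs in cell $c$, and $S_c(t)$ is the sum of its first $t$ noise variables.

The law of the data is unchanged if each cell draws its noise from its own i.i.d. sequence. The Gaussian maximal inequality on each range $2^l\le t<2^{l+1}$ then gives
$$
\mathbb P\Big(\max_{t\le n}S_c(t)^2/t>\sigma^2w\Big)\le2(1+\log_2n)e^{-w/4}\qquad(w>0).
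$$
Integrating over $w$, each cell contributes $O(\log\log n)$ in expectation, whatever the design. Summing over the $D$ cells gives the stated bound. ∎
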